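\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,d}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\bW}{\overline W}
\newcommand{\bZ}{\overline Z}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{Null Distribution for t-SNE with Generalized Kernels:\\ Three Clusters from Pure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

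\begin{document}
\maketitle

\begin{abstract}
We determine what generalized t-SNE draws when its input is high-dimensional noise. If the perplexity is large, but small compared with the sample size, optimal embeddings approach the minimizers of an explicit functional that depends only on the output kernel. The Gaussian and Student kernels produce concentric circles. Kernels that are flat at the origin produce finitely many point clusters. For the kernel $e^{-r^4}$ we solve the problem exactly: for every input kernel, the noise is split into three equal clusters at the vertices of an equilateral triangle of side $(\log16)^{1/4}$. This proves a limiting form of the three lobes seen in the simulations of Gu and Auffinger.
\end{abstract}

\tableofcontents

\section{Kernels and Noise}

A plot made by t-distributed stochastic neighbor embedding (t-SNE) \cite{MH} is often read by counting its clusters. To interpret such a count, one needs to know what the method draws when there is nothing to find. Auffinger and Fletcher \cite{AF} posed this question and proved that a limiting distribution exists when the perplexity is proportional to the sample size. Gu and Auffinger \cite{GA} extended that theorem to general input and output kernels, with the aim of understanding how the kernels affect the picture. Neither theorem identifies the limit.

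The simulations in \cite[Section 6]{GA} show that the answer can be surprising. With the output kernel $e^{-r^4}$, a sample from a single standard Gaussian is drawn as three lobes, for each of the four input kernels tested. In this paper we identify the limit in high dimension. We show that it forgets the input kernel, and that for this output kernel the global minimizers of the loss consist of exactly three clusters.

We work with the following model of noise.

\begin{condition}\label{c:noise}
The inputs $X_1,\dots,X_n\in\R^d$ are independent. Their coordinates are independent copies of a fixed sub-Gaussian variable $\zeta$ with mean zero, variance one, and a bounded density.
\end{condition}

This includes the Gaussian noise of \cite{GA} and, after rescaling, the uniform noise on a cube of \cite{AF}. Our kernels are taken from the classes introduced in \cite{GA}. We let the input kernel vary with $n$, because the polynomial kernels used there depend on the dimension.

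\begin{condition}\label{c:input}
The input kernel is $\exp(-w(\sigma|x-x'|^\theta))$, where $\theta>0$ and $w\in C^2([0,\infty))$ may depend on $n$, and
\begin{enumerate}[label=(\arabic*),nosep]
\item $w(0)=0$ and $w'>0$;
\item $t\mapsto tw'(t)$ is nondecreasing;
\item $\int_0^\infty r^{d-1}w(r^\theta)e^{-w(r^\theta)}\dd r<\infty$.
\end{enumerate}
\end{condition}

\begin{condition}\label{c:output}
The output dimension $s\geq2$ and the output kernel $g(y,y')=k(|y-y'|)$ are fixed. The function $k\in C^1([0,\infty))$ is positive and nonincreasing, with $k(0)=1$, $k'(0)=0$, and $k(r)\to0$ as $r\to\infty$.
\end{condition}

\subsection*{Setup and notation}

Let $K\in(1,n-1)$ be the perplexity. Put $p_{i|i}=0$ and, for $j\neq i$,
\begin{align}\label{eq:row}
p_{j|i}=\frac{e^{-w(\sigma_i|X_i-X_j|^\theta)}}{\sum_{l\ne i}e^{-w(\sigma_i|X_i-X_l|^\theta)}},
\qquad\text{where $\sigma_i$ solves}\quad -\sum_{j\ne i}p_{j|i}\log p_{j|i}=\log K .
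\end{align}
We will see that a solution exists for all but $o(n)$ rows. In the other rows $\sigma_i$ is arbitrary. Since the entropy tends to $\log(n-1)$ as $\sigma_i\to0$, every row has entropy at least $\log K$.

For $Y\in(\R^s)^n$ and $i\neq j$, let $p_{ij}=(p_{j|i}+p_{i|j})/2n$ and $q_{ij}=g(Y_i,Y_j)/\sum_{l\neq l'}g(Y_l,Y_{l'})$. The loss is $\cL_n(Y)=\sum_{i\ne j}p_{ij}\log(p_{ij}/q_{ij})$. Write $v=-\log k$. We measure the loss against the configuration with all points at the origin:
\begin{gather}
E_n(Y)=\cL_n(Y)-\cL_n(0)=A_n+\log\bZ_n,\label{eq:En}\\
A_n=\frac1n\sum_{i,j}p_{j|i}\,v(|Y_i-Y_j|),\qquad
\bZ_n=\frac1{n(n-1)}\sum_{i\ne j}g(Y_i,Y_j).\notag
\end{gather}
Given a sequence $\varepsilon_n\downarrow0$, we call $Y$ a \emph{near minimizer} if $\cL_n(Y)\leq\inf\cL_n+\varepsilon_n$. Its empirical measure is $\eta_Y=n^{-1}\sum_i\delta_{Y_i}$.

For a probability measure $\eta$ on $\R^s$, define
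\begin{align}\label{eq:J}
J(\eta)=\int v(|y|)\dd\eta(y)+\log Z_\eta,\qquad Z_\eta=\iint g(y,y')\dd\eta(y)\dd\eta(y').
\end{align}
Let $J_*=\inf J$ and let $\cM$ be the set of minimizers. We write $\dist(\eta,\cM)$ for the infimum of the L\'evy--Prokhorov distances between translates of $\eta$ and elements of $\cM$. The standard normal distribution function is $\Phi$. The positive constants $c,C$ may change from line to line and never depend on $n$.

\section{Main Results}

We let $d=d_n$ and $K=K_n$ grow with $n$ as follows.

\begin{condition}\label{c:regime}
As $n\to\infty$, we have $K\to\infty$, $K/n\to\rho\in[0,1/2]$, and $d/\log^4(n/K)\to\infty$.
\end{condition}

The perplexity may diverge arbitrarily slowly. When $\rho>0$, which is the scaling of \cite{AF,GA}, so may the dimension. We also need the output kernel to decay.

\begin{condition}\label{c:tail}
We have $\liminf_{R\to\infty}k(R)/k(2R)\geq2^s$. If $\rho=0$, the inequality is strict.
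\end{condition}

For $\rho>0$ this is implied by the tail condition of \cite{GA}. Our first result identifies the null distribution.

\begin{theorem}\label{t:limit}
Assume Conditions~\ref{c:noise}--\ref{c:tail}. Then $\cM$ is nonempty. There is a function $\epsilon(\rho)$, depending only on $k$, $s$, and the law of $\zeta$, with
\[
\epsilon(0)=0=\lim_{\rho\downarrow0}\epsilon(\rho),
\]
such that the following holds. For every $\delta>0$, with probability tending to one,
\[
\Bigl|\inf_YE_n(Y)-J_*\Bigr|\leq\epsilon(\rho)+\delta,
\]
and every near minimizer $Y$ satisfies $\dist(\eta_Y,\cM)\leq\epsilon(\rho)+\delta$.
\end{theorem}

The set $\cM$ does not depend on the noise, the input kernel, or the perplexity. The reason is that almost all of the affinity points to the few inputs of unusually small norm, and almost all rows sample these \emph{hubs} in the same way. The data then behave like the leaves of a star. The first term of \eqref{eq:J} is the attraction to its center.

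The next result shows how the output kernel decides the shape.

\begin{theorem}\label{t:shape}
Assume Condition~\ref{c:output} and let $\eta\in\cM$. Then $\eta$ has compact support and is not a point mass. Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that $\iint g\dd\nu\dd\nu>0$ for every nonzero finite signed measure $\nu$. Then $\eta$ is rotation invariant. If $y\mapsto k(|y|)$ is also real analytic, then $\supp\eta$ is a finite union of concentric spheres, one of which may have radius zero.
\item Suppose that $1-k(r)=o(r^2)$ as $r\to0$ and that $k'<0$ on some interval $(0,r_0)$. Then $\supp\eta$ is a finite set.
\end{enumerate}
\end{theorem}

For the quartic exponential kernel we find the minimizers exactly.

\begin{theorem}\label{t:triangle}
Let $s=2$ and $k(r)=e^{-r^4}$. Then $J_*=\log\frac38+\frac19\log16$. The minimizers of $J$ are exactly the uniform measures on the vertices of the equilateral triangles with center $0$ and side $(\log16)^{1/4}$.
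\end{theorem}

Theorems~\ref{t:limit} and~\ref{t:triangle} give the statement in the title.

\begin{corollary}\label{cor:three}
Let $s=2$ and $k(r)=e^{-r^4}$, and assume Conditions~\ref{c:noise}, \ref{c:input}, and \ref{c:regime} with $\rho=0$. With probability tending to one, every near minimizer has $(\frac13+o(1))n$ points within distance $o(1)$ of each vertex of some equilateral triangle of side $(\log16)^{1/4}$.
\end{corollary}

Theorem~\ref{t:limit} also describes the equilibrium distributions of \cite{AF,GA}, which arise when $n\to\infty$ with $d$ and $\rho$ fixed.

\begin{corollary}\label{cor:eq}
Take uniform noise on a cube in $\R^d$, the Gaussian input kernel, and an output kernel covered by \cite[Theorem 1]{GA}. Let $\eta_{d,\rho}$ be the output marginal of any minimizer of the equilibrium functional $I_\rho$ of \cite{GA}. Then
\[
\lim_{\rho\downarrow0}\limsup_{d\to\infty}\dist(\eta_{d,\rho},\cM)=0 .
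\]
\end{corollary}

In this limit, the null distribution of standard planar t-SNE is thus carried by finitely many concentric circles.

\begin{remark}
The clusters of Corollary~\ref{cor:three} need not reflect any feature of the data. The construction in Section~\ref{s:upper} shows that any division of the sample into three equal groups is displayed, up to $o(n)$ points, by a configuration whose loss is within $o(1)$ of the optimum.
\end{remark}

\begin{remark}
The planar Cauchy kernel gives equality in Condition~\ref{c:tail}, so for that kernel we cover $\rho>0$ but not $\rho=0$. Our results concern near minimizers and come without rates. They do not describe gradient descent, and they do not certify the pictures of \cite{GA} at $d=50$.
\end{remark}

We close with a comparison to earlier work. The closest results are the existence and compact support theorems of \cite{AF,GA}, and Section~\ref{s:proofs} follows their scheme of tightness and matching bounds. For unstructured inputs, Zhang and Steinerberger \cite{ZS} studied a mean-field model for random regular graphs that predicts a shrinking ring. Li and Mossel \cite{LM} proved that samples from a high-dimensional sphere collapse to a point when the bandwidth is fixed. Neither model has fluctuating norms, which are what drive our limit. Spurious structure is known in other senses: Bergam, Snoeck, and Verma \cite{BSV} construct nearly unclustered inputs with clustered stationary outputs, and Haridas and Murray \cite{HM} construct critical points with discrete symmetries. In fixed dimension and at small perplexity, Murray and Pickarski \cite{MP} find a loss of compactness, and Calder, Huang, Murray, and Pickarski \cite{CHMP} find microstructure in a continuum energy. We know of no earlier result that determines the number, masses, and positions of the clusters that an optimal embedding creates from noise.

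Several ideas come from other subjects. Hubs are a known feature of high-dimensional nearest neighbor graphs \cite{RNI}, and they have been observed in t-SNE affinities \cite{LKL}. Theorem~\ref{t:shape}(b) adapts an argument of Carrillo, Figalli, and Patacchini \cite{CFP} for mildly repulsive interactions. In physics, the failure of positive definiteness is a standard criterion for the clustering of soft particles \cite{LLWL}. Simplices minimize certain power-law energies \cite{DLM}, but those results do not apply to $J$. Our proof of Theorem~\ref{t:triangle} uses the linear programming method for energies \cite{Yudin,CK}.

\subsection{Outline of the paper}
Section~\ref{s:band} shows that almost all rows of \eqref{eq:row} follow one deterministic profile. Section~\ref{s:proofs} proves Theorems~\ref{t:limit} and~\ref{t:shape}, and Section~\ref{s:quartic} proves Theorem~\ref{t:triangle}. Section~\ref{s:examples} applies the results to the kernels of \cite{GA}. Two elementary inequalities are verified in the Appendix.

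\section{The Bandwidth in High Dimension}\label{s:band}

In this section we assume Conditions~\ref{c:noise}, \ref{c:input}, and \ref{c:regime}. Let $X,X',X''$ be independent copies of $X_1$. Put $L=\log(n/K)\geq c$ and $\kappa=\operatorname{Var}(\zeta^2)>0$, and set
\[
\alpha=\sqrt{\frac{\kappa}{4+\kappa}},\qquad\gamma=\frac2{\sqrt{4+\kappa}},\qquad
h(x)=\frac{|x|^2-d}{\sqrt{\kappa d}},\qquad
\xi(x,x')=\gamma\sqrt d\,\log\frac{|x-x'|^2}{|x|^2+d}.
\]
Note that $\alpha^2+\gamma^2=1$. In terms of the score $\xi$, the input kernel is $e^{-\psi(\xi+\tau)}$, where
\[
\psi(z)=w\bigl(e^{\theta z/(2\gamma\sqrt d)}\bigr),\qquad \tau=\gamma\sqrt d\,\log\bigl(\sigma^{2/\theta}(|x|^2+d)\bigr).
\]
We use $\tau\in\R$ in place of $\sigma$. By Condition~\ref{c:input}, $\psi$ is increasing and convex with $\psi(-\infty)=0$. Item (3) forces $\theta\lim_{t\to\infty}tw'(t)\geq d$, so $\psi'(\infty)\geq\sqrt d/2$. These are the only properties of the input kernel that we use.

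\subsection{Gaussian approximation of the scores}

We need the following case of a theorem of Zaitsev \cite[Theorem 1.1]{Zaitsev}, put in coupling form by Strassen's theorem. Let $\beta_l$ be independent centered real variables with $|\E\beta_l^j|\leq\frac12j!B^{j-2}\E\beta_l^2$ for all $j\geq3$, and let $a_l$ be unit vectors in $\R$ or $\R^2$. For each $\lambda>0$, the sum $\sum_l\beta_la_l$ can be coupled to a centered Gaussian vector with the same covariance so that their distance exceeds $\lambda$ with probability at most $Ce^{-c\lambda/B}$.

By Condition~\ref{c:regime} we can choose $M=M_n$ and $\lambda=\lambda_n$ with
\[
L+\log d\ll M^2\ll d^{1/4},\qquad M^3/\sqrt d\ll\lambda\ll1/M .
\]
Call an event \emph{rare} if its probability is $O(e^{-M^2})$. If $B\leq CM/\sqrt d$, then failure of the coupling is rare. Also,
\begin{align}\label{eq:shift}
\Phi(z\pm C\lambda)=(1+o(1))\Phi(z)\quad\text{and}\quad e^{-M^2}=o(\Phi(z))\qquad\text{uniformly in }z\geq-M.
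\end{align}
Call $x$ \emph{regular} if $|h(x)|$, $d^{-1/2}|\sum_lx_l|$, and $\max_l|x_l|$ are at most $C_0M$. For large $C_0$, it is rare that $X$ is irregular, by Bernstein's inequality. For regular $x$, it is rare that $|x\cdot X'|>CM\sqrt d$. If $x,x'$ are regular and $|x\cdot x'|\leq CM\sqrt d$, expanding the logarithm gives
\begin{align}\label{eq:linear}
\xi(x,x')=\alpha h(x')-\gamma\,\frac{x\cdot x'}{\sqrt d}+O(M^2/\sqrt d).
\end{align}

\begin{lemma}\label{l:score}
Uniformly over regular $x$ and $z\geq-M$, we have $\PP\{\xi(x,X')\leq z\}=(1+o(1))\Phi(z)$. If also $\sum_lx_l^4\leq Cd$, then $\PP\{\xi(x,X')\leq-z\}\leq e^{-cMz}$ for $z\geq M/2$.
\end{lemma}

\begin{proof}
The main term of \eqref{eq:linear} is $\sum_l(\zeta_l^2-1-2x_l\zeta_l)/\sqrt{(4+\kappa)d}$, where $\zeta_l$ are the coordinates of $X'$. Its variance is $1+O(M/\sqrt d)$. Since $\zeta^2-1$ and $\zeta$ are linearly independent and subexponential, the summands satisfy the moment condition with $B\leq CM/\sqrt d$. So, off a rare event, $\xi(x,X')$ is within $C\lambda$ of a standard normal variable. The first claim follows from \eqref{eq:shift}.

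For $z\leq C_1\sqrt d$, the event $\{\xi\leq-z\}$ requires $|x-X'|^2$ to fall below its mean by $cz\sqrt d$. This is a sum of independent nonnegative variables whose second moments add up to $O(d)$, so the probability is at most $e^{-cz^2}$. For $z\geq C_1\sqrt d$ with $C_1$ large, the bounded density gives $\PP\{|x-X'|\leq r\}\leq(Cr/\sqrt d)^d$, and the probability is at most $e^{-cz\sqrt d}$.
\end{proof}

\subsection{A deterministic profile}

We first solve the entropy equation in a model where the scores are exactly Gaussian and are cut off at the level of the nearest neighbor. Put $z(t)=\Phi^{-1}(e^t/n)$ for $t<\log n$, and $z_1=z(0)$. Thus $t$ plays the role of the logarithm of a rank. Define
\[
W_\tau(z)=\frac{e^{-\psi(z+\tau)}}{\int_{z_1}^\infty e^{-\psi(\cdot+\tau)}\dd\Phi}\quad(z\in\R),\qquad
f_\tau(t)=\frac{e^t}nW_\tau(z(t))\quad(0\leq t<\log n).
\]
The function $z(t)$ is convex because $\log\Phi$ is concave. Hence $f_\tau$ is a log-concave probability density, and $f_\tau'\leq f_\tau$. Let $m_\tau$ and $\Delta_\tau$ be its mean and standard deviation.

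We use two standard facts about a log-concave density $f$ on $\R$ with mean $m$ and standard deviation $\Delta$; see \cite{LV,CS}. First, with absolute constants,
\begin{align}\label{eq:LC}
f(t)\leq C\Delta^{-1}e^{-c|t-m|/\Delta}\quad(t\in\R),\qquad f\geq c/\Delta\ \text{ on }[m-c\Delta,m+c\Delta].
\end{align}
Second, if log-concave densities converge weakly to a density, they converge in $L^1$. By \eqref{eq:LC}, the entropy of the model is
\begin{align}\label{eq:H}
H(\tau):=\int_{z_1}^\infty W_\tau\log\frac n{W_\tau}\dd\Phi=m_\tau-\int f_\tau\log f_\tau=m_\tau+\log\Delta_\tau+O(1).
\end{align}
Put $\chi_\tau=(\log(n/W_\tau)-H(\tau))/\Delta_\tau$ and $\widehat W_\tau=W_\tau(1+|\chi_\tau|)$. Let $\cT$ be the set of $\tau$ with $H(\tau)\geq\max\{\frac12\log K,\ \log n-2L\}$.

\begin{lemma}\label{l:profile}
Uniformly in $\tau\in\cT$, and omitting the index $\tau$, we have $m\to\infty$, $c\leq\Delta\leq C\min\{m,L\}$, and
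\begin{enumerate}[label=(\alph*),nosep]
\item $n^{-1}e^t\,\widehat W(z(t))\leq C\Delta^{-1}e^{-c|t-m|/\Delta}$ for $0\leq t<\log n$;
\item $\widehat W(z(-A))=o(n)$ for each fixed $A\geq0$;
\item $\widehat W(z)\leq\exp(CL+C\sqrt L|z|)$ for $z\leq0$.
\end{enumerate}
For all large $n$, the set $\cT$ is bounded above.
\end{lemma}

\begin{proof}
Since $f$ lives on $[0,\log n]$, \eqref{eq:LC} gives $\Delta\leq C\min\{m,\log n-m\}$. Then \eqref{eq:H} and $\tau\in\cT$ imply $m\to\infty$ and $\log n-m\leq CL$. From $f'\leq f$ we get $f\geq f(m)/e\geq c/\Delta$ on $[m-1,m]$, so $\Delta\geq c$. Item (a) follows from \eqref{eq:LC} and the identity $\Delta\chi(z(t))=t-m-\log(\Delta f(t))+O(1)$.

Log-concavity and \eqref{eq:LC} give $|f'(m)/f(m)|\leq C/\Delta\leq C$. So the convex function $-\log W(z(t))$ has slope in $[0,C]$ for all $t\leq m$. By (a), $\widehat W(z_1)\leq Cn/m$, and (b) follows.

Next, $-C\sqrt L\leq z(m)\leq C$ and $\Phi'(z)/\Phi(z)\leq C(1+|z|)$. So in the variable $z$, the convex function $-\log W$ has slope at most $C\sqrt L$ on $(-\infty,z(m)]$. Together with $W(z(m))\leq e^{CL}$ and $|\chi|\leq C(L+|\log W|)$, this proves (c). It also gives $\psi'(z_1+\tau)\leq C\sqrt L$, which fails for large $\tau$ because $\psi'(\infty)\geq\sqrt d/2$.
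\end{proof}

If $\tau<\tau'$, then $W_{\tau'}/W_\tau$ is nonincreasing, by convexity of $\psi$. Thus $f_\tau$ stochastically dominates $f_{\tau'}$. Writing $D$ for relative entropy, we obtain
\begin{align}\label{eq:mono}
H(\tau)-H(\tau')=D(f_{\tau'}\Vert f_\tau)+\int(f_{\tau'}-f_\tau)(t)\log W_\tau(z(t))\dd t\geq D(f_{\tau'}\Vert f_\tau).
\end{align}
The function $H$ is continuous and $H(-\infty)=\log(n-1)$. By Lemma~\ref{l:profile}, there is $\tau_0$ with $H(\tau_0)=\log K$, and $\Delta_{\tau_0}\leq C\min\{\log K,L\}$. For small fixed $\delta>0$ we can therefore choose $\tau_-<\tau_0<\tau_+$ in $\cT$ with
\[
H(\tau_\pm)=\log K\mp\delta\Delta_{\tau_0}.
\]
We abbreviate the indices $\tau_-,\tau_0,\tau_+$ to $-,0,+$.

\begin{lemma}\label{l:stable}
We have $\Delta_\pm\leq C\Delta_0$ and $\lim_{\delta\downarrow0}\limsup_{n}\|f_\pm-f_0\|_1=0$.
\end{lemma}

\begin{proof}
By stochastic domination, the $1$-Wasserstein distance between $f_\pm$ and $f_0$ is $r=|m_\pm-m_0|$. By \eqref{eq:LC}, $c\leq\Delta_\pm\leq C\int|t-m_0|f_\pm\leq C(\Delta_0+r)$. So \eqref{eq:H} gives $r\leq\delta\Delta_0+C\log(2+\Delta_0+r)$, and hence
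\[
r\leq2\delta\Delta_0+C\log(2+\Delta_0).
\]
This proves the first claim. If $\Delta_0\leq\delta^{-1/2}$, the second follows from \eqref{eq:mono} and Pinsker's inequality. If $\Delta_0>\delta^{-1/2}$, then $r/\Delta_0$ is uniformly small for small $\delta$. Rescale both densities by $t\mapsto(t-m_0)/\Delta_0$. Along any sequence with $\delta\to0$, a subsequence of the rescaled $f_0$ converges weakly to a density, by \eqref{eq:LC}. The rescaled $f_\pm$ have the same limit, and both sequences converge in $L^1$.
\end{proof}

\subsection{The rows follow the profile}

Let $z_*=\max\{z_1,-M/2\}$ and $\bW(z)=W_0(\max\{z,z_*\})$.

\begin{proposition}\label{p:row}
The equation for $\sigma_1$ has a solution with probability tending to one, and
\begin{align}\label{eq:rowL1}
\E\sum_{j\ne1}\Bigl|p_{j|1}-\frac1n\bW(\xi(X_1,X_j))\Bigr|\longrightarrow0.
\end{align}
Moreover, $\int\bW\dd\Phi\to1$, $\sup\bW=o(n)$, and $\sup\bW\leq e^{M^2/4}$. For each $A>0$ there is a constant $C_A$, depending only on $A$, such that $\bW(-A)\leq C_A/L$ for large $n$.
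\end{proposition}

\begin{proof}
Condition on $X_1=x$, where $x$ is regular and $\sum_lx_l^4\leq Cd$. This has probability tending to one. The scores $\xi_j=\xi(x,X_j)$ are then i.i.d.

\emph{A law of large numbers.} Let $G$ be nonincreasing with $0\leq G\leq C(\widehat W_-+\widehat W_0+\widehat W_+)$, and let $\overline G(z)=G(\max\{z,z_*\})$. We claim that, in probability,
\begin{align}\label{eq:LLN}
\frac1n\sum_j(G-\overline G)(\xi_j)\to0,\qquad \frac1n\sum_j\overline G(\xi_j)-\int_{z_1}^\infty G\dd\Phi\to0 .
\end{align}
By Lemmas~\ref{l:score} and~\ref{l:profile}(c), $\E[G(\xi_j);\xi_j<-M/2]\to0$, and the same holds for a standard normal variable. If $z_1>-M/2$, we must also treat the scores in $[-M/2,z_1)$. Their expected number is at most $1+o(1)$. With probability at least $1-2e^{-A}$, none is below $z(-A)$, and then each contributes $o(1)$ by Lemma~\ref{l:profile}(b). Letting $A\to\infty$ proves the first limit.

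The same bounds give $\int\overline G\dd\Phi=\int_{z_1}^\infty G\dd\Phi+o(1)$, which is bounded by Lemma~\ref{l:profile}(a). The nonempty superlevel sets of $\overline G$ are intervals containing $(-\infty,z_*]$, so Lemma~\ref{l:score} gives $\E\overline G(\xi_j)=(1+o(1))\int\overline G\dd\Phi$. The variance of the average is at most $CG(z_1)/n=o(1)$. This proves \eqref{eq:LLN}.

\emph{The empirical entropy.} For $\tau=\tau_\pm$, we have $W\chi=\Gamma(W)$ with $\Gamma(y)=y(\log(n/y)-H)/\Delta$. Integrating the positive and negative parts of $\Gamma'$ from $0$ writes $W\chi$ as a difference of two nonincreasing functions of $z$, each between $0$ and $W(|\chi|+2/\Delta)$. Hence \eqref{eq:LLN} gives
\[
S:=\frac1n\sum_jW(\xi_j)\to1,\qquad S':=\frac1n\sum_j(W\chi)(\xi_j)\to0 .
\]
Let $p^\tau$ be the row with parameter $\tau$. Its entropy equals $H+\log S+\Delta S'/S$. At $\tau_\pm$ this is $\log K\mp\delta\Delta_0+o(\Delta_0)$ in probability. The entropy of $p^\tau$ is nonincreasing in $\tau$, by the argument for \eqref{eq:mono}. So, with probability tending to one, a solution exists and every solution lies in $[\tau_-,\tau_+]$.

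\emph{Comparison of the rows.} Any two rows $p^\tau,p^{\tau'}$ have a likelihood ratio that is monotone in the score. Their total variation distance is therefore the largest gap between their distribution functions, and these functions are monotone in $\tau$. For $\tau\in[\tau_-,\tau_+]$ it follows that
\[
\|p^\tau-p^{\tau_0}\|_1\leq\|p^{\tau_+}-p^{\tau_-}\|_1=\|f_+-f_-\|_1+o(1)
\]
in probability. The last step applies \eqref{eq:LLN} to $W_+$, $W_-$, and $\max\{W_+,W_-\}$. By Lemma~\ref{l:stable} and \eqref{eq:LLN} for $W_0$, the sum in \eqref{eq:rowL1} tends to zero in probability.

We have also shown that $\int\bW\dd\Phi\to1$ and $\sup\bW=o(n)$. Further, $\sup\bW\leq\int\bW\dd\Phi/\Phi(z_*)\leq e^{M^2/4}$. Irregular $x$ therefore contribute $o(1)$ to $\E\bW(\xi(X,X'))$, and this expectation tends to one. By Scheff\'e's lemma, $n^{-1}\sum_j\bW(\xi_j)\to1$ in $L^1$, which upgrades the convergence to \eqref{eq:rowL1}.

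Finally, $\log n-m_0\geq L-C$ by \eqref{eq:H}, and $f_0(t)\leq C/(1+|t-m_0|)$ by \eqref{eq:LC}. Taking $t=\log(n\Phi(-A))$ bounds $\bW(-A)$.
\end{proof}

\section{Proofs of Theorems \ref{t:limit} and \ref{t:shape}}\label{s:proofs}

\subsection{Convergence of the input probabilities}

For a bounded measurable function $U(x,x')$, let $\|U\|_\square=\sup|\E\,a(X)U(X,X')b(X')|$, where the supremum is over $|a|,|b|\leq1$. Let $\|U\|_2^2=\E U(X,X')^2$. The next lemma is a version of the known sampling estimates for the cut norm \cite{RV}.

\begin{lemma}\label{l:sampling}
We have
\[
\E\sup_{a,b\in[-1,1]^n}\Bigl|\frac1{n^2}\sum_{i\ne j}U(X_i,X_j)a_ib_j\Bigr|\leq4\|U\|_\square+\frac{16}{\sqrt n}\|U\|_2 .
\]
\end{lemma}

\begin{proof}
The sum over $i\ne j$ is four times the average, over all sets $S$ of indices, of the sum over $i\in S$, $j\notin S$. At the cost of a factor four, we may thus replace $X_j$ by an independent copy $X_j'$ and sum over all pairs.

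For a probability measure $\nu$, put $F_b(x)=\int U(x,x')b(x')\dd\nu(x')$. With independent signs $\epsilon_i$, symmetrization and the contraction principle \cite{LT} give
\[
\E\sup_{|b|\le1}\frac1n\sum_i|F_b(X_i)|-\sup_{|b|\le1}\E|F_b(X)|
\leq2\int\E\Bigl|\frac1n\sum_i\epsilon_iU(X_i,x')\Bigr|\dd\nu
\leq\frac2{\sqrt n}\Bigl(\int\E U(X,x')^2\dd\nu\Bigr)^{1/2}.
\]
Apply this with $\nu$ the empirical measure of the $X_j'$. Then apply it again with the variables exchanged and $\nu$ the law of $X$.
\end{proof}

Let $G$ be standard normal, and define
\[
\Omega(h)=\E\,\bW(\alpha h+\gamma G),\qquad\pi_j=\frac{\Omega(h(X_j))}{\sum_l\Omega(h(X_l))}.
\]
The next result says that, in cut norm, all rows may be replaced by the single probability vector $\pi$.

\begin{proposition}\label{p:hubs}
In probability,
\begin{align}\label{eq:cut}
\sup_{a,b\in[-1,1]^n}\Bigl|\frac1n\sum_{i,j}(p_{j|i}-\pi_j)a_ib_j\Bigr|\to0 .
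\end{align}
For each $B>0$, the set $\mathcal H_B=\{j:h(X_j)\leq-B\}$ satisfies, in probability,
\begin{align}\label{eq:hubs}
|\mathcal H_B|/n\to\Phi(-B),\qquad \sum_{j\notin\mathcal H_B}\pi_j\leq\epsilon_B(\rho)+o(1).
\end{align}
Here the function $\epsilon_B$ depends only on $B$ and $\kappa$, and $\epsilon_B(0)=0=\lim_{\rho\downarrow0}\epsilon_B(\rho)$.
\end{proposition}

\begin{proof}
Let $U(x,x')=\bW(\xi(x,x'))-\Omega(h(x'))$. By the Cauchy--Schwarz inequality,
\[
\|U\|_\square^2\leq\E\bigl|\E[U(X,X')U(X,X'')\mid X',X'']\bigr|.
\]
Since $\bW$ and $\Omega$ are at most $e^{M^2/4}$, rare events contribute $o(1)$. So fix regular $x',x''$ with $|x'\cdot x''|\leq CM\sqrt d$, and write $h'=h(x')$ and $h''=h(x'')$. The vector $(X\cdot x',X\cdot x'')/\sqrt d$ has covariance $I+O(M/\sqrt d)$. By Zaitsev's theorem and \eqref{eq:linear}, there are independent standard normal variables $G',G''$ such that, off a rare event,
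\[
|\xi(X,x')-\alpha h'-\gamma G'|\leq C\lambda,\qquad|\xi(X,x'')-\alpha h''-\gamma G''|\leq C\lambda .
\]
Put $\Omega_\pm(h)=\E\,\bW(\alpha h+\gamma G\mp C\lambda)$. Expanding $\E\,U(X,x')U(X,x'')$ gives four products, two with each sign. As $\bW$ is nonincreasing, each lies between $\Omega_-(h')\Omega_-(h'')-o(1)$ and $\Omega_+(h')\Omega_+(h'')+o(1)$. Hence
\[
\|U\|_\square^2\leq2\bigl(\E\,\Omega_+(h(X))\bigr)^2-2\bigl(\E\,\Omega_-(h(X))\bigr)^2+o(1).
\]
Now couple $h(X)$ to a standard normal variable in the same way. Since $\alpha^2+\gamma^2=1$, both expectations lie, up to $o(1)$, between the two integrals $\int\bW(z\pm C\lambda)\dd\Phi(z)$. These tend to one, by \eqref{eq:shift} applied to the superlevel sets of $\bW$. Thus $\|U\|_\square\to0$ and $\E\,\Omega(h(X))\to1$.

Because $\sup\bW=o(n)$, we also have $\|U\|_2^2=o(n)$ and $n^{-1}\sum_j\Omega(h(X_j))\to1$ in probability. Lemma~\ref{l:sampling} and \eqref{eq:rowL1} now give \eqref{eq:cut}; the diagonal contributes at most $1/n$.

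The first part of \eqref{eq:hubs} follows from the central limit theorem for $h(X)$. For the second, note that $\Omega(h)\leq\Omega(-B)$ when $h>-B$. Let $R_B$ be the density of $N(-\alpha B,\gamma^2)$ with respect to $N(0,1)$. Since $\gamma<1$, $R_B(z)\to0$ as $z\to-\infty$. By Proposition~\ref{p:row},
\[
\limsup_n\Omega(-B)\leq\inf_{A>0}\Bigl(\frac{C_A}{\log(1/\rho)}+\sup_{z<-A}R_B(z)\Bigr)=:\epsilon_B(\rho).\qedhere
\]
\end{proof}

Every subsequence has a further subsequence along which \eqref{eq:cut} and \eqref{eq:hubs} hold almost surely, for all integers $B$. It is therefore enough to prove Theorem~\ref{t:limit} for a fixed sequence of inputs with these properties, and we fix one from now on.

Any $F\in C_c(\R^s)$ is a uniform limit of functions with integrable Fourier transform. Applying \eqref{eq:cut} to each Fourier mode gives
\begin{align}\label{eq:star}
\sup_{Y\in(\R^s)^n}\Bigl|\frac1n\sum_{i,j}p_{j|i}F(Y_i-Y_j)-\sum_j\pi_j\int F(y-Y_j)\dd\eta_Y(y)\Bigr|\longrightarrow0 .
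\end{align}
Because the supremum is over all $Y$, the convergence is also uniform over dilations of $F$.

\subsection{Tightness}

For a probability measure $\eta$ on $\R^s$, let $N_\eta(r)=(\eta\times\eta)\{|y-y'|\leq r\}$. Then
\begin{align}\label{eq:doubling}
N_\eta(R/\ell)\geq c\,\ell^{-s}N_\eta(R)\qquad(\ell\geq1).
\end{align}
Indeed, if $m_Q$ are the masses of the cubes in a grid of side $R$, then $N_\eta(R)\leq3^s\sum m_Q^2$. Divide each cube into $O(\ell^s)$ cells of diameter at most $R/\ell$ and apply the Cauchy--Schwarz inequality, as in \cite[Section 4.2]{GA}.

\begin{lemma}\label{l:scales}
Let $R_j\to\infty$, and let $N_j$ be distribution functions on $[0,\infty)$. Suppose that, for some $c>0$ and each integer $l\geq0$, we have $N_j(2^{-l}R_j)\geq c2^{-ls}$ for large $j$. Then $k(R_j)^{-1}\int k\dd N_j\to\infty$.
\end{lemma}

\begin{proof}
Fix $l_0$. For large $R$, Condition~\ref{c:tail} gives $k(2^{-l}R)\geq\frac122^{ls}k(R)$ for all $l\leq l_0$. Hence $k(r)\geq\frac14k(R)\sum_{l=0}^{l_0}2^{ls}\one\{r\leq2^{-l}R\}$. The lower limit is thus at least $cl_0/4$.
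\end{proof}

\begin{lemma}\label{l:compact}
The sublevel sets of $J$ are weakly compact. In particular, $J_*$ is finite and $\cM$ is nonempty.
\end{lemma}

\begin{proof}
Let $B_r$ be the closed ball of radius $r$ about $0$. Put $R=\min\{r:\eta(B_r)\geq\frac12\}$ and $\Lambda=Z_\eta/k(R)$. By \eqref{eq:doubling},
\[
\eta(B_r)^2\leq N_\eta(2r)\leq CN_\eta(r)\leq CZ_\eta/k(r)=C\Lambda e^{v(r)-v(R)}.
\]
Taking $r=R$ gives $\Lambda\geq c$ and $N_\eta(R)\geq c$. Moreover,
\[
v(R)-\int v(|y|)\dd\eta\leq\int_0^R\eta(B_r)\dd v(r)\leq\int_0^\infty\min\bigl\{\tfrac12,\sqrt{C\Lambda}\,e^{-t/2}\bigr\}\dd t\leq\tfrac12\log\Lambda+C.
\]
Thus $J(\eta)\geq\frac12\log\Lambda-C$. On a sublevel set $\Lambda$ is bounded, so $R$ is bounded by \eqref{eq:doubling} and Lemma~\ref{l:scales}. Then $Z_\eta\geq c$ and $\int v(|y|)\dd\eta\leq C$, which gives tightness. Finally, $J$ is lower semicontinuous and $J(\delta_0)=0$.
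\end{proof}

The tightness proof of \cite{GA} rests on the bound $p_{ij}\geq c/n^2$, which fails here. The following argument replaces it.

\begin{proposition}\label{p:tight}
If $E_n(Y^{(n)})\leq1$ for all $n$, then $\liminf_n\bZ_n>0$.
\end{proposition}

\begin{proof}
Let $N(r)$ be the fraction of pairs $i\ne j$ with $|Y_i-Y_j|\leq r$. For a small fixed $\delta>0$, let $R=\min\{r:N(r)\geq\delta\}$. Since $\bZ_n\geq\delta k(R)$, it suffices to rule out $R\to\infty$ along a subsequence. Constants may now depend on $\delta$. The diagonal has mass $1/n$, so \eqref{eq:doubling} gives
\begin{align}\label{eq:discdoubling}
N(R/\ell)\geq c\,\ell^{-s}\qquad\text{for }1\leq\ell\leq\ell_n:=c'n^{1/s}.
\end{align}

\emph{Case $\rho>0$.} Every row has entropy at least $\log K$, so convexity gives $\cL_n(0)\leq L$ and $\cL_n(Y)\leq L+1$. Here $L$ is bounded. We use twice the inequality $D(p\Vert q)\geq p(S)\log(1/q(S))-\log2$, valid for any set $S$ of pairs. First let $q$ be uniform and $S=\{|Y_i-Y_j|<R\}$. For small $\delta$ this gives $p(S)\leq\frac12$. Next let $q=q(Y)$ and take the complement of $S$, whose $q$-mass is at most $k(R)/\bZ_n$. This shows that $\bZ_n/k(R)$ is bounded, contradicting Lemma~\ref{l:scales}.

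\emph{Case $\rho=0$.} By Condition~\ref{c:tail}, there is $\beta>s$ with $v(\ell r)-v(r)\geq\beta\log\ell-C$ for $r,\ell\geq1$. Any ball of radius $2R/5$ has $\eta_Y$-mass at most $(\delta+1/n)^{1/2}$. By \eqref{eq:star}, the pairs at distance at most $R/5$ therefore have $p$-mass at most $\varepsilon:=2\sqrt\delta$. Let $r_0=\min_{i\neq j}|Y_i-Y_j|$ and $\ell=\min\{R,\ell_n\}$. Using \eqref{eq:discdoubling} for the second bound, we have
\begin{gather*}
A_n\geq\varepsilon v(r_0)+(1-\varepsilon)v(R/5),\\
\log\bZ_n\geq-v(R/\ell)-s\log\ell-C,\qquad
\log\bZ_n\geq-v(r_0)-2\log n .
\end{gather*}
If $\ell=R$, the first two bounds give $E_n\geq((1-\varepsilon)\beta-s)\log R-C$. If $\ell=\ell_n$, average the last two with weights $1-\varepsilon$ and $\varepsilon$ to get
\[
E_n\geq(1-\varepsilon)(\beta-s)\log\ell_n-2\varepsilon\log n-C .
\]
For small $\delta$, both expressions tend to infinity. This contradicts $E_n\leq1$.
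\end{proof}

\subsection{Lower bound for the loss}

\begin{proposition}\label{p:lower}
If $E_n(Y^{(n)})\leq1$, the empirical measures are tight after suitable translations. Along any subsequence on which the translates converge to $\eta$, we have $\liminf E_n(Y^{(n)})\geq J(\eta)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{p:tight}, $A_n$ is bounded. For each $T$, the function $T-\min\{v(|y|),T\}$ belongs to $C_c(\R^s)$. By \eqref{eq:star}, if $T_n\to\infty$ slowly enough, then
\[
A_n\geq\min_j\int\min\{v(|y-Y_j|),T_n\}\dd\eta_Y(y)-o(1).
\]
Translate a minimizing $Y_j$ to the origin. Since $v(r)\to\infty$, the translated measures are tight. Along a convergent subsequence, truncation and monotone convergence give $\liminf A_n\geq\int v(|y|)\dd\eta$. Also $\bZ_n\to Z_\eta>0$.
\end{proof}

\subsection{The support of minimizers}

\begin{proof}[Proof of Theorem~\ref{t:shape}]
Let $\eta\in\cM$, $u=\int v(|y|)\dd\eta$, and $Z=Z_\eta$. Any $\eta'$ with $u'=\int v(|y|)\dd\eta'<\infty$ satisfies $Z_{\eta'}\geq Ze^{u-u'}\geq Z(1+u-u')$. So $\eta$ also minimizes the quadratic functional
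\[
Q(\eta')=Z_{\eta'}+Z\int v(|y|)\dd\eta'.
\]
Varying toward $\delta_y$ gives
\begin{align}\label{eq:EL}
P(y):=v(|y|)+\frac2Z\int g(y,y')\dd\eta(y')\geq u+2,\qquad\text{with equality on }\supp\eta .
\end{align}
Equality holds because $P$ is continuous and $\int P\dd\eta=u+2$. In particular, the support is compact.

A point mass has $J\geq0$, whereas $J(\frac12\delta_y+\frac12\delta_{-y})=\log\frac{1+k(2r)}{2k(r)}$ for $|y|=r$. If this were nonnegative for all $r$, then $(1-k(r))/r$ could only increase when $r$ is halved. Since $k'(0)=0$, this would force $k\equiv1$. So $\eta$ is not a point mass.

(a) The functional $Q$ is strictly convex and rotation invariant, so its unique minimizer is rotation invariant. In the analytic case, $P$ is radial and real analytic, and it tends to infinity. It thus attains its minimum at finitely many radii.

(b) Let $\nu$ be a signed measure of mass zero with a bounded density with respect to $\eta$. By \eqref{eq:EL}, $Q(\eta+t\nu)=Q(\eta)+t^2\iint g\dd\nu\dd\nu$, so $\iint g\dd\nu\dd\nu\geq0$. By approximation, the same holds for finitely supported $\nu$ of mass zero on $\supp\eta$. The square root of this quadratic form is a seminorm. Evaluating it on differences of point masses shows that $\varphi(|y-y'|)$ satisfies the triangle inequality on $\supp\eta$, where $\varphi=\sqrt{1-k}$.

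Suppose that the support is infinite. Then it contains distinct points $y_j\to y_0$ such that $(y_j-y_0)/|y_j-y_0|$ converges to a unit vector $e$. Fix one of them, $y_1$, with $|y_1-y_0|<r_0$ and $(y_1-y_0)\cdot e>0$. Since $\varphi'(|y_1-y_0|)>0$, for large $j$ we have
\[
c|y_j-y_0|\leq\varphi(|y_1-y_0|)-\varphi(|y_1-y_j|)\leq\varphi(|y_j-y_0|)=o(|y_j-y_0|),
\]
which is impossible.
\end{proof}

\subsection{Upper bound for the loss}\label{s:upper}

\begin{proposition}\label{p:upper}
We have $\limsup_n\inf_YE_n(Y)\leq J_*+\epsilon'(\rho)$, where $\epsilon'(\rho)=C\inf_{B\in\mathbb N}(\Phi(-B)+\epsilon_B(\rho))$ and $C$ depends only on $k$ and $s$.
\end{proposition}

\begin{proof}
Fix $\eta\in\cM$. Take any configurations in the compact set $\supp\eta$ whose empirical measures converge to $\eta$. Move the points indexed by $\mathcal H_B$ to the origin. All distances remain bounded, so \eqref{eq:star} applies to $v(|\cdot|)$. With \eqref{eq:hubs}, it gives
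\[
A_n\leq\int v(|y|)\dd\eta+C\epsilon_B(\rho)+o(1).
\]
We moved a fraction $\Phi(-B)+o(1)$ of the points, so $\bZ_n\leq Z_\eta+2\Phi(-B)+o(1)$.
\end{proof}

\subsection{Proofs of Theorem \ref{t:limit} and Corollary \ref{cor:eq}}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
Near minimizers satisfy $E_n\leq\varepsilon_n$, because $E_n(0)=0$. By Propositions~\ref{p:lower} and~\ref{p:upper}, all limit points of $\inf E_n$ lie in $[J_*,J_*+\epsilon'(\rho)]$. The translated empirical measures are tight, and each of their limits $\eta$ satisfies $J(\eta)\leq J_*+\epsilon'(\rho)$. The theorem thus holds with
\[
\epsilon(\rho)=\epsilon'(\rho)+\sup\{\dist(\eta,\cM):J(\eta)\leq J_*+\epsilon'(\rho)\}.
\]
We have $\epsilon'(0)=0=\lim_{\rho\downarrow0}\epsilon'(\rho)$. By Lemma~\ref{l:compact}, the same is true of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eq}]
Fix $d$ and $\rho$, and sample i.i.d.\ pairs $(X_i,Y_i)$ from the given minimizer of $I_\rho$. By \cite[Theorems 1 and 2, Section 4.4]{GA}, with $K=\rho n$, both $\cL_n(Y)$ and $\inf\cL_n$ converge almost surely to $\min I_\rho$. Choose an increasing sequence $n(d)$ such that, with probability at least $1-1/d$, the difference of these losses and the distance from $\eta_Y$ to $\eta_{d,\rho}$ are at most $1/d$. Condition~\ref{c:regime} holds along this sequence. Theorem~\ref{t:limit} gives $\limsup_d\dist(\eta_{d,\rho},\cM)\leq\epsilon(\rho)$.
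\end{proof}

\section{The Quartic Exponential Kernel}\label{s:quartic}

We now prove Theorem~\ref{t:triangle}. The triangle has $J\approx-0.673$, while the best square has $J\approx-0.650$, so the estimates have to be fairly precise. We first confine the size of a minimizer and then apply a positive definite minorant that is sharp for triangles.

Let $\eta\in\cM$, and let $Y,Y'$ be independent with law $\eta$. In this section we write
\[
D=|Y-Y'|^2,\qquad u=\E|Y|^4,\qquad Z=\E e^{-D^2}.
\]
The uniform measure on a centered equilateral triangle has $Z=\frac13+\frac23e^{-9u}$. The function $e^u(\frac13+\frac23e^{-9u})$ has a unique minimum, at $u_0=\frac19\log16$, with value $C_*=\frac38\,16^{1/9}<0.5103$. Since $\eta$ is a minimizer,
\begin{align}\label{eq:hyp}
Z\leq C_*e^{-u}.
\end{align}
Stationarity under translations and dilations, and the Cauchy--Schwarz inequality, give
\begin{align}\label{eq:stat}
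\E|Y|^2Y=0,\qquad\E D^2e^{-D^2}=uZ,\qquad\E D\leq2\sqrt u .
\end{align}

\subsection{Confinement to an annulus}

\begin{lemma}\label{l:u}
We have $0.2<u<0.52$.
\end{lemma}

\begin{proof}
The function $(1-e^{-t^2})/t$ is largest where $e^{t^2}=1+2t^2$. There $t^2>\frac54$, and its value is $2t/(1+2t^2)<0.64$. Thus $Z\geq1-1.28\sqrt u$. The function $e^u(1-1.28\sqrt u)$ is decreasing and exceeds $0.52$ at $u=0.2$. So \eqref{eq:hyp} forces $u>0.2$.

The function $f(t)=(1-t)e^{-t}$ decreases on $[0,2]$ and increases afterward. Since $\sqrt2D$ lies between $D^2$ and $2$, we have $f(D^2)\geq f(\sqrt2D)$. In the plane, $f(\sqrt2|y|^2)$ is a positive multiple of minus the Laplacian of $e^{-\sqrt2|y|^2}$, so it is positive definite. By \eqref{eq:stat}, $(1-u)Z=\E f(D^2)\geq0$. Hence $u\leq1$.

Let $\mathsf J_0$ be the Bessel function of order zero. Lemma~\ref{l:bessel} in the Appendix states that
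\begin{align}\label{eq:bessel}
(3-t^2)e^{-t^2}\geq\tfrac43-\tfrac25t+\tfrac53\mathsf J_0(3\sqrt t)\qquad(t\geq0).
\end{align}
The function $\mathsf J_0(3|y|)$ is positive definite in the plane. Taking $t=D$ and using \eqref{eq:hyp} and \eqref{eq:stat}, we find
\[
\Gamma(u):=\tfrac43-0.8\sqrt u-0.5103\,(3-u)e^{-u}\leq0 .
\]
But $\Gamma(0.52)>0.004$, and on $[0.52,1]$ we have $\Gamma'\geq-0.4/\sqrt{0.52}+3\cdot0.5103/e>0$. Therefore $u<0.52$.
\end{proof}

\begin{lemma}\label{l:annulus}
Every $y\in\supp\eta$ satisfies $0.096<|y|^2<1.6$. Consequently, for $y,y'\in\supp\eta$,
\[
\omega:=\frac{2|y||y'|}{|y|^2+|y'|^2}\in[0.46,1].
\]
\end{lemma}

\begin{proof}
Put $t=|y|^2$. By \eqref{eq:EL}, $t^2\leq u+2<2.52$, which is the upper bound. For the lower bound, write $\E|Y|^2=(1-\delta)\sqrt u$, where $\delta\in[0,1]$. By \eqref{eq:stat}, $\E Y=\E(1-|Y|^2/\sqrt u)Y$, so $|\E Y|^2\leq2\delta\sqrt u$. Expanding and using \eqref{eq:stat} again,
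\[
\E|y-Y|^4\leq u+t^2+6t(1-\delta)\sqrt u+4t\sqrt{2\delta t\sqrt u}\leq u+6t\sqrt u+\tfrac73t^2 .
\]
Now \eqref{eq:EL}, Jensen's inequality, and \eqref{eq:hyp} give
\[
2.52>\frac2Z\,\E e^{-|y-Y|^4}\geq\frac2{0.5103}\exp\bigl(-6t\sqrt{0.52}-\tfrac73t^2\bigr).
\]
The right side exceeds $2.53$ if $t\leq0.096$. Finally, $0.096/1.6=0.06$ and $2\sqrt{0.06}/1.06>0.46$.
\end{proof}

\subsection{A sharp minorant}

Identify the plane with $\mathbb C$. For $y,y'\in\supp\eta$, let $\vartheta$ be the angle between them, and put
\[
c=\cos\vartheta,\qquad x=\omega c=\frac{2\,y\cdot y'}{|y|^2+|y'|^2}.
\]
If $y\neq y'$, the complex squares satisfy $|y^2-y'^2|^2=\frac{1+x}{1-x}|y-y'|^4$. This lets us remove the scale of the pair. For $\lambda>0$ and $z=\frac\lambda2\cdot\frac{1+x}{1-x}$, define
\[
F(x)=\inf_{V\geq0}(e^{-V}+zV)=\begin{cases}z(1-\log z),&z\leq1,\\1,&z\geq1,\end{cases}
\]
with $F(-1)=0$ and $F(1)=1$. Then
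\begin{align}\label{eq:scale}
e^{-|y-y'|^4}+\frac\lambda2|y^2-y'^2|^2\geq F(x).
\end{align}
We compare $F$ with the polynomial
\begin{align}
T(c)&=\frac{1+c}2-(1-c^2)\bigl(2b-4\varepsilon c(1-4c^2)\bigr)\notag\\
&=\Bigl(\frac12-b\Bigr)+\Bigl(\frac12-\varepsilon\Bigr)\cos\vartheta+b\cos2\vartheta+\varepsilon\cos5\vartheta .\label{eq:T}
\end{align}
The frequencies $1$, $2$, and $5$ all average to zero on an equilateral triangle. Put $m(\lambda)=\frac13+\frac\lambda9(1+\log\frac6\lambda)$. We use two choices of parameters:
\begin{enumerate}[label=(\Roman*)]
\item $\lambda\in[0.35,0.4]$, \ $b=\frac12-m(\lambda)$, \ $\varepsilon=\frac1{36}(\frac83\lambda-1+12b)$;
\item $\lambda=0.32$, \ $b=0.03$, \ $\varepsilon=0$.
\end{enumerate}
In (I), both $b$ and $\varepsilon$ decrease with $\lambda$. Their values at the endpoints give $0<b<0.0173$ and $0<\varepsilon<0.00391$. The following lemma is proved in the Appendix.

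\begin{lemma}\label{l:minorant}
Let $a=0.41$, $c\in[-1,1]$, $\omega\in[0.46,1]$, and $x=\omega c$. For both choices of parameters,
\[
F(x)-ax\geq T(c)-ac .
\]
For choice (I), equality implies $x=c\in\{-1,-\frac12,1\}$.
\end{lemma}

\subsection{Proof of Theorem \ref{t:triangle}}

\begin{proof}
The kernels $\cos j\vartheta$ are positive definite. So is $x=\int_0^\infty2\,y\cdot y'\,e^{-r|y|^2}e^{-r|y'|^2}\dd r$. Each therefore has nonnegative mean under $\eta\times\eta$. Also, $\E|Y^2-Y'^2|^2=2u-2|\E Y^2|^2\leq2u$. By \eqref{eq:scale}, \eqref{eq:T}, and Lemmas~\ref{l:annulus} and~\ref{l:minorant},
\begin{align}\label{eq:LP}
Z+\lambda u\geq\frac12-b+\E\bigl[ax+(0.09-\varepsilon)\cos\vartheta+b\cos2\vartheta+\varepsilon\cos5\vartheta\bigr]\geq\frac12-b .
\end{align}
Thus $Z\geq m(\lambda)-\lambda u$ for every $\lambda\in[0.35,0.4]$, and $Z\geq0.47-0.32u$.

Let $u_1=\frac19\log\frac6{0.4}$ and $u_2=\frac19\log\frac6{0.35}$, so that $u_1<u_0<u_2$. If $u\in[u_1,u_2]$, we take $\lambda=6e^{-9u}$ and obtain
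\[
Z\geq\tfrac13+\tfrac23e^{-9u}\geq C_*e^{-u},
\]
where the last inequality is strict unless $u=u_0$. The rest of the range in Lemma~\ref{l:u} is covered by three lines:
\begin{center}
\begin{tabular}{lll}
\toprule
Range of $u$&Lower bound for $Z$&Comparison with $C_*e^{-u}$\\
\midrule
$[0.2,u_1]$&$m(0.4)-0.4u$&$0.4181>0.4178$ at $u=0.2$\\
$[u_2,0.42]$&$m(0.35)-0.35u$&$0.3357>0.3353$ at $u=0.42$\\
$[0.42,0.52]$&$0.47-0.32u$&$0.3356>0.3353$ at $0.42$, \ $0.3036>0.3034$ at $0.52$\\
\bottomrule
\end{tabular}
\end{center}
Each line lies strictly above the convex function $C_*e^{-u}$ at both ends of its interval, and hence throughout. By \eqref{eq:hyp}, we conclude that $u=u_0$ and $Z=\frac38$. This gives the value of $J_*$.

It also shows that \eqref{eq:LP} is an equality for $\lambda=\frac38$. By continuity, \eqref{eq:scale} and Lemma~\ref{l:minorant} are equalities for every pair in the support. Let $y\ne y'$ be such a pair, so $x\neq1$. The case $x=-1$ is excluded because \eqref{eq:scale} is strict there. Hence $x=c=-\frac12$. This means that $|y|=|y'|$, that the angle is $2\pi/3$, and that $|y-y'|^4=\log(1/z)=\log16$. So the support lies in one of the stated triangles. Finally, equality in \eqref{eq:LP} requires $\E\cos\vartheta=|\E(Y/|Y|)|^2=0$, which forces the three masses to be equal.
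\end{proof}

\section{Examples of Kernels}\label{s:examples}

Condition~\ref{c:input} holds for the four input kernels used in the simulations of \cite{GA}, namely $e^{-\sigma r^2}$, $e^{-\sigma r}$, $e^{-\sigma r^4}$, and $(1+\sigma r^2)^{-(d/2+1)}$. All four lead to the same set $\cM$. This agrees with the observation there that the pictures of noise change little with the input kernel.

Table~\ref{tab:kernels} lists the conclusions for the output kernels in the plane. The first three are real analytic. They are also completely monotone functions of $r^2$, hence mixtures of Gaussians, so Theorem~\ref{t:shape}(a) applies. The last two satisfy $1-k(r)\sim r^4$, so Theorem~\ref{t:shape}(b) applies. The kernels $(1+r^2/2)^{-2}$ and $(1+r^4)^{-1}$ have the same tail exponent but fall on opposite sides. The tail alone therefore does not decide whether noise is broken into clusters.

\begin{table}[htbp]
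\centering
\begin{tabular}{lll}
\toprule
Output kernel&Range of $\rho$&Support of the measures in $\cM$\\
\midrule
$(1+r^2/\alpha)^{-\alpha}$, $\alpha\geq1$&$\rho>0$ if $\alpha=1$; otherwise $\rho\geq0$&finitely many concentric circles\\
$e^{-r^2}$&$\rho\geq0$&finitely many concentric circles\\
$e^{2-2\sqrt{1+r^2}}$&$\rho\geq0$&finitely many concentric circles\\
$(1+r^4)^{-1}$&$\rho\geq0$&finitely many points, at least two\\
$e^{-r^4}$&$\rho\geq0$&three points of equal mass\\
\bottomrule
\end{tabular}
\caption{Null distributions for $s=2$. One of the circles may have radius zero.}\label{tab:kernels}
\end{table}

\appendix
\section{Two Elementary Inequalities}

\begin{lemma}\label{l:bessel}
Inequality \eqref{eq:bessel} holds.
\end{lemma}

\begin{proof}
Let $r(t)$ be the left side minus the right side. Then $r(0)=0$ and
\[
r''(t)=(-4t^4+22t^2-8)e^{-t^2}-\frac{15}{4t}\,\mathsf J_2(3\sqrt t).
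\]
The first term is at most $4$, and it is negative for $t\leq0.6$ and for $t\geq2.3$. The Bessel function $\mathsf J_2$ is nonnegative on $[0,5.1]$, and $|\mathsf J_2|\leq1/\sqrt2$ everywhere. Hence $r''\leq0$ on $[0,0.6]$, $r''\leq4$ on $[0.6,2.3]$, and $r''\leq1$ on $[2.3,\infty)$. The series $\mathsf J_0(3\sqrt t)=\sum_j(-9t/4)^j/j!^2$ gives the following lower bounds.
\begin{center}
\begin{tabular}{lccccccccccc}
\toprule
$t$&0.6&1&1.2&1.3&1.4&1.5&1.6&1.7&1.9&2.1&2.3\\
$1000\,r(t)\geq$&670&230&84&41&17&8&11&21&51&76&89\\
\midrule
$t$&2.7&3.1&3.4&3.6&3.8&4&4.3&4.7\\
$1000\,r(t)\geq$&77&42&19&10&9&15&42&110\\
\bottomrule
\end{tabular}
\end{center}
If $r''\leq B$ on an interval of length $l$, then $r$ is at least the smaller of its endpoint values minus $Bl^2/8$. Applied between consecutive entries, this proves $r\geq0$ on $[0,4.7]$. For $t\geq4.7$, the bound $|\mathsf J_0(y)|\leq\sqrt{2/(\pi y)}$ gives $r(t)\geq1.88-\frac43-\frac53\cdot0.313-0.001>0$.
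\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:minorant}]
Put $\ell=\log(2/\lambda)$, so that $\ell>1.6$. We will use that, for $y\geq0$,
\begin{align}\label{eq:tangent}
y^3\geq y^2-\tfrac14y,\qquad y^4\geq\tfrac34y^2-\tfrac14y,\qquad y^5\geq\tfrac12y^2-\tfrac3{16}y .
\end{align}
These come from the tangent lines to $y^2$, $y^3$, and $y^4$ at $\frac12$.

\emph{Step 1: $F\geq T$ on $[-1,0]$.} Both functions vanish at $-1$. For $0\leq y<1$, we have $F(-y)-T(-y)=\frac{1-y}{2(1+y)}\Psi(y)$, where
\[
\Psi(y)=\lambda(1+\ell)+2\lambda\artanh y-(1+y)+(1+y)^2\bigl(4b+8\varepsilon y(1-4y^2)\bigr).
\]
For (II), the bound $\artanh y\geq y+y^3/3$ and \eqref{eq:tangent} give $\Psi\geq0.026-0.174y+0.333y^2>0$.

For (I), the values of $b$ and $\varepsilon$ are those for which $\Psi(\frac12)=\Psi'(\frac12)=0$. Therefore
\[
\Psi(y)=(y-\tfrac12)^2\bigl(2\lambda q(y)+4b-8\varepsilon p(y)\bigr),
\]
where
\[
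p(y)=9+14y+12y^2+4y^3,\qquad q(y)=\frac{\artanh y-\artanh\frac12-\frac43(y-\frac12)}{(y-\frac12)^2}.
\]
The function $q=\sum_jq_jy^j$ is a divided difference of $\artanh y=\sum_ja_jy^j$. All $a_j$ are nonnegative, so all $q_j$ are too. We have $q_0=\frac83-2\log3$, $q_1=4q_0-\frac43$, and $q_j=4(a_j+q_{j-1}-q_{j-2})$ for $j\geq2$. Thus
\[
q(y)\geq0.469+0.544y+0.299y^2+0.355y^3+0.222y^4+0.266y^5 .
\]
By \eqref{eq:tangent}, $q-0.045p\geq0.064-0.236y+0.233y^2>0$. Since $2\lambda\cdot0.045\geq0.0315>8\varepsilon$, we get $\Psi>0$ except at $y=\frac12$.

\emph{Step 2: the case $c\leq0$.} Here $c\leq x\leq0$. For (I), consider
\[
T'(c)=\tfrac12+4bc+\varepsilon(80c^4-60c^2+4).
\]
The quartic is at least $-7.25$, and it is positive for $|c|\geq0.83$. The bounds on $b$ and $\varepsilon$ then give $T'>a$ on $[-1,1]$. So $T(c)-ac\leq T(x)-ax\leq F(x)-ax$, and equality requires $c=x\in\{-1,-\frac12\}$.

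For (II), $T(c)-ac$ is convex, so it suffices to treat the endpoints $c=x$ and $c=-1$. The first is Step 1. The second asks for $F(x)\geq a(1+x)$. With $y=-x$, this follows from
\[
\tfrac\lambda2(1+\ell)+\lambda\artanh y-a(1+y)\geq0.043-0.117y+0.106y^2>0 .
\]

\emph{Step 3: the case $0\leq x\leq0.46$.} Put $f_0=\frac\lambda2(1+\ell)$, $f_1=\lambda\ell$, and $f_2=\lambda(\ell-1)$. In this range $z<1$, so $F(x)=\frac{1+x}{1-x}(f_0-\lambda\artanh x)$. Also $\artanh x\leq x+0.4x^3$. Hence
\[
(1-x)\bigl(F(x)-f_0-f_1x-f_2x^2\bigr)\geq\lambda x^3\bigl(\ell-1-0.4(1+x)\bigr)\geq0 .
\]
For both choices, $T(c)-ac$ increases on $[0,1]$, so we may take $c=x/0.46$. Using $T(c)\leq\frac12-2b+(\frac12+4\varepsilon)c+2bc^2$, we find that $F(x)-ax-T(c)+ac\geq B_0+B_1c+B_2c^2$, where
\[
B_0=f_0-\tfrac12+2b,\qquad B_1=0.46(f_1-a)-0.09-4\varepsilon,\qquad B_2=0.46^2f_2-2b .
\]
For (I), $B_0$ and $f_1$ increase with $\lambda$, and $f_2\geq0.21$. This gives $B_0>0.0145$, $B_1>-0.0137$, and $B_2>0$. For (II), we have $B_0>0.0132$, $B_1>-0.0089$, and $B_2>-0.0037$. In both cases the quadratic is strictly positive on $[0,1]$.

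\emph{Step 4: the case $0.46\leq x\leq1$.} Since $T(c)-ac\leq T(1)-a=1-a$, it suffices to show that $F(x)-ax>1-a$ for $x<1$. While $z<1$,
\[
F''(x)=\frac{2\lambda}{(1-x)^3}\Bigl(\log\frac1z-\frac1{1+x}\Bigr),
\]
and the bracket decreases on $[0,1)$. So $F'$ starts at $f_1>a$, increases, and then decreases to zero, where it stays. It follows that $F(x)-ax$ first increases and then strictly decreases. It exceeds $1-a$ at $x=0.46$ by Step 3, and it equals $1-a$ at $x=1$. This proves the claim.
\end{proof}

\end{document}
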